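# SHARP LOWER BOUNDS ON THE CONE DIMENSION FOR SECOND-ORDER CONE COUPLED CONSTRAINED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the augmented Lagrange method for second-order cone coupled constrained variational inequalities can be carried by exact reformulation. A reformulation may use any number of extra variables and cones, but it needs a polyhedral ground set, a $C^1$ symmetric cone-convex coupling and Lagrange multipliers. Every compact, strictly feasible linear matrix inequality of corank at most two has such a reformulation, with cones of dimension 4 in the real case and 6 in the complex case. Neither dimension can be lowered, already for $3\times3$ density matrices. A nondegenerate point of corank three or more rules out every reformulation. For each $m\ge3$ we also give a biaffine coupling in one cone of dimension $m$ whose feasible set cannot be reformulated with smaller cones. Thus the reduction to three-dimensional cones, valid for all affine constraints, fails for coupled constraints.

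**Key words:** *second-order cone coupled constrained variational inequality, augmented Lagrange method, extended formulation, semidefinite constraint, lower bound*

**Mathematics Subject Classification:** *47J20, 90C22, 52A20*

## 1 Introduction

This paper concerns the second-order cone coupled constrained variational inequality (SOCCCVI). It asks for $u^*\in\Omega$ such that $-g(u^*,u^*)\in\mathcal K$ and
$$\langle F(u^*),v-u^*\rangle\ge0\quad\text{for all }v\in\Omega\text{ with }-g(u^*,v)\in\mathcal K. \tag{1.1}$$
Here $\Omega\subseteq\mathbb R^N$ is closed and convex, and $\mathcal K$ is a finite product of second-order cones
$$\mathcal K^m=\{(a_1;\bar a)\in\mathbb R\times\mathbb R^{m-1}: a_1\ge\|\bar a\|\}.$$

Antipin [1] developed an augmented Lagrange method for scalar coupled constraints, that is, for $m=1$. Wang, Wang, Sun, Sun and Yuan [14] extended it to (1.1). Their convergence theorem treats monotone $F$ and couplings $g$ that are symmetric, differentiable and convex on the diagonal. Their tests include a Jordan product coupling, and cones of dimension up to 1000 that give dense Newton blocks.

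One could hope to improve this result by reformulation in two ways. The first is to bring semidefinite constraints within its scope. The second is to replace large cones by small ones.

For affine constraints both questions have been answered. Every second-order cone can be expressed through copies of $\mathcal K^3$; see Ben-Tal and Nemirovski [3]. Fawzi [6] proved that the cone of $3\times3$ positive semidefinite matrices cannot be expressed through second-order cones. Averkov [2] and Saunderson [12] extended this obstruction to products of small semidefinite cones and of cones with short chains of faces. Scheiderer [13] obtained second-order cone representations of smooth hyperbolicity cones. These results concern linear images of affine slices, so they do not cover nonlinear couplings. Moreover, the length of chains of faces does not distinguish second-order cones of different dimensions $m\ge3$.

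We show that both answers change for coupled constraints. A *formulation* of a convex set $S$ (Definition 2.1) presents $S$ as an affine image of the feasible set of a problem (1.1). It requires polyhedral $\Omega$, a $C^1$ symmetric $\mathcal K$-convex coupling, and Lagrange multipliers. Its *width* is the largest dimension of its cones. Put $d=1$ for real matrices and $d=2$ for complex matrices. We prove the following.

1. Every compact, strictly feasible linear matrix inequality of corank at most two has a formulation of width $2d+2$, whatever the order of the matrices (Theorem 3.4). A nondegenerate point of corank at least three excludes every formulation (Theorem 4.2).
2. The least width of a formulation of the $3\times3$ density matrices is exactly $2d+2$ (Theorem 4.4). If $\Omega$ is affine and only one cone is allowed, the least dimension is exactly $3d+3$, and a Jordan product coupling attains it (Theorem 5.2).
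3. For each $m\ge3$, an explicit biaffine coupling in $\mathcal K^m$ has a feasible set with no formulation of width less than $m$ (Theorem 5.4).

The width bounds place no limit on the number of cones or variables, and they do not assume polynomial or semialgebraic data. The bound $2d+2$ strengthens Fawzi's theorem (Remark 4.5). To our knowledge, these are the first results that separate second-order cones of different dimensions $m\ge3$ under exact reformulation.

The proofs use the factorization of slack functions of Gouveia, Parrilo and Thomas [8] and an orthogonality property of $\mathcal K^m$ that Fawzi also used. The new ingredient is that a nonlinear formulation gives one factorization at each boundary point, and these factorizations must agree along faces.

Section 2 defines formulations and relates them to the method. Section 3 transforms semidefinite constraints into coupled constraints. Section 4 proves the lower bounds for these constraints. Section 5 treats two examples with a single cone, and Section 6 concludes.

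## 2 Preliminaries

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $d=\dim_{\mathbb R}\mathbb F$. We write $\mathbb H^n$ for the Hermitian $n\times n$ matrices over $\mathbb F$, and
$$\mathcal D=\{Z\in\mathbb H^3: Z\succeq0,\ \operatorname{tr}Z=1\}$$
for the density matrices of order three. A map $h$ is *$\mathcal K$-convex* on $\Omega$ if $\langle p,h\rangle$ is convex on $\Omega$ for every $p\in\mathcal K$. An affine function $\ell$ *supports* $S$ if it attains the minimum value $0$ on $S$.

**Definition 2.1.** A *formulation* of a closed convex set $S$ consists of a polyhedron $\Omega\subseteq\mathbb R^N$, a product $\mathcal K$ of second-order cones, a $C^1$ map $g$ with $g(u,v)=g(v,u)$, and an affine map $\pi$. With
$$h(u)=g(u,u),\qquad X=\{u\in\Omega:-h(u)\in\mathcal K\},$$
we require:

- **(A1)** $h$ and the maps $g(u,\cdot)$, $u\in\Omega$, are $\mathcal K$-convex on $\Omega$;
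- **(A2)** $\pi(X)=S$;
- **(A3)** for every $\ell$ that supports $S$, there is $p\in\mathcal K$ with $\ell\circ\pi+\langle p,h\rangle\ge0$ on $\Omega$.

Condition (A3) follows from Slater's condition, namely $-h(\bar u)\in\operatorname{int}\mathcal K$ for some $\bar u\in\Omega$; see [5]. The definition makes explicit what the argument of [14] uses. Inequality (3.6) there needs $\mathcal K$-convexity, since the multipliers lie in $\mathcal K$, and the saddle point in (3.1) there needs (A3).

Without these restrictions the question would be trivial. One could take $\Omega=S$, or the nonsmooth constraint "gauge $\le1$", or the constraint $\operatorname{dist}(u,S)^2\le0$, which has no multipliers.

For $\alpha>0$, the method of [14] is
$$\begin{aligned}
u^{k+1}&\in\arg\min_{v\in\Omega}\Big\{\tfrac12\|v-u^k\|^2+\alpha\langle F(u^{k+1}),v\rangle+\tfrac12\big\|\Pi_{\mathcal K}\big(p^k+\alpha g(u^{k+1},v)\big)\big\|^2\Big\},\\
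p^{k+1}&=\Pi_{\mathcal K}\big(p^k+\alpha h(u^{k+1})\big).
\end{aligned}\tag{2.1}$$
The next statement is the convergence theorem of [14] in our setting. Its proof follows Rockafellar [11].

**Proposition 2.2.** *Let $S$ have a formulation, and let $F_0$ be continuous and monotone on the ambient space. Suppose that the variational inequality for $F_0$ over $S$ is solvable, and put $F=(D\pi)^\top F_0\circ\pi$. Then (2.1) is well defined, $u^k$ converges to a solution of (1.1), and $\pi u^k$ converges to a solution of the variational inequality for $F_0$ over $S$.*

*Proof.* Symmetry gives $\nabla_vg(u,v)|_{v=u}=\frac12\nabla h(u)$. By (A1), the minimization in (2.1) is convex. Its optimality condition shows that, in the variables $(u,q)=(u,p/\sqrt2)$, (2.1) is the proximal point iteration for
$$T(u,q)=\Big(F(u)+\tfrac1{\sqrt2}\nabla h(u)q;\ -\tfrac1{\sqrt2}h(u)\Big)+N_{\Omega\times\mathcal K}(u,q).$$
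The single-valued part is continuous and monotone on $\Omega\times\mathcal K$, so $T$ is maximal monotone [9]. Applying (A3) to $\ell=\langle F_0(x^*),\cdot-x^*\rangle$ at a solution $x^*$ gives a zero of $T$. Hence the iterates converge to a zero $(u,q)$ [10].

At this zero, $u\in X$ and $\langle q,h(u)\rangle=0$. If $v\in X$, or if $v\in\Omega$ and $-g(u,v)\in\mathcal K$, then (A1) gives $\langle q,Dh(u)(v-u)\rangle\le0$. In both cases $\langle F(u),v-u\rangle\ge0$. □

On $\mathbb R^m$, put $J(a_1;\bar a)=(a_1;-\bar a)$ and $[p,p']=\langle p,Jp'\rangle$. The equality case of the Cauchy–Schwarz inequality gives the following property.

**Property 2.1.** If $a,p\in\mathcal K^m$, $p\ne0$ and $\langle p,a\rangle=0$, then $a=tJp$ for some $t\ge0$. If also $a\ne0$, then $m\ge2$ and $p$ is a positive multiple of $(1;\nu)$ for a unit vector $\nu$.

**Lemma 2.3.** *Let $\Gamma$ be a set-valued map from a manifold to a Euclidean space, with closed graph and nonempty convex values. Its least-norm selection $\gamma$ is continuous at every point of a dense $G_\delta$ set.*

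*Proof.* The function $\|\gamma\|$ is finite and lower semicontinuous. By Baire's theorem it is continuous at the points of a dense $G_\delta$ set. If $y$ is such a point and $y_j\to y$, then $\gamma(y_j)$ is bounded. Every cluster point lies in $\Gamma(y)$ and has least norm, so it equals $\gamma(y)$. □

## 3 Transformations of Semidefinite Constraints

We begin with matrices of order three. Write $Y=\begin{pmatrix}A&b\\ b^*&c\end{pmatrix}$ with $A\in\mathbb H^2$, and put $\tau=\tau(Y)=\operatorname{tr}A$. For $\tau>0$, define
$$H(Y)=\frac1\tau\Big(\det A+\tau c-\|b\|^2;\ \det A-\tau c+\|b\|^2,\ 2(\tau I-A)b\Big)\in\mathbb R^{2d+2}.$$

**Lemma 3.1.** *On $\{\tau>0\}$, the map $-H$ is $\mathcal K^{2d+2}$-convex, and $H(Y)\in\mathcal K^{2d+2}$ if and only if $Y\succeq0$. If $Y\succ0$, then $H(Y)$ is an interior point.*

*Proof.* For $w=(\xi;\eta)\in\mathbb F^2\times\mathbb R$, put
$$p_w=(\|\xi\|^2+\eta^2;\ \|\xi\|^2-\eta^2,\ 2\eta\xi).$$
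These vectors fill the boundary of $\mathcal K^{2d+2}$. The identity $A^2=\tau A-(\det A)I$ gives
$$\tfrac12\langle p_w,H(Y)\rangle=w^*Yw-\frac{\|A\xi+b\eta\|^2}{\tau}. \tag{3.1}$$
The right side is concave in $Y$, which proves the first assertion.

If $H(Y)\in\mathcal K^{2d+2}$, then (3.1) gives $w^*Yw\ge0$. Every vector of $\mathbb F^3$ is a scalar multiple of such a $w$, so $Y\succeq0$.

Conversely, if $Y\succeq0$, then $|(Yw)_j|^2\le Y_{jj}\,w^*Yw$. Summing over $j=1,2$ shows that (3.1) is nonnegative. If $Y\succ0$ and $w\neq0$, at least one of these two inequalities is strict. □

The map $H$ is singular where $\tau=0$. Three copies of it avoid this difficulty. Let $\tau_j$ and $H_j$ be obtained from $\tau$ and $H$ by exchanging the indices $j$ and $3$. Let $E_j$ be the $j$-th diagonal matrix unit.

**Lemma 3.2.** *Let $Y\in\mathbb H^3$ and $\operatorname{tr}Y\ge\delta>0$. Then $Y\succeq0$ if and only if there are $\mu_1,\mu_2,\mu_3\ge0$ such that the matrices $Y^j=Y+\mu_j(I-3E_j)$ satisfy*
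$$\tau_j(Y^j)\ge\delta/18,\qquad H_j(Y^j)\in\mathcal K^{2d+2}\qquad(j=1,2,3). \tag{3.2}$$
*If $Y\succ0$, the three vectors $H_j(Y^j)$ can be made interior.*

*Proof.* Assume (3.2), so that each $Y^j\succeq0$. Given $w$, choose $j$ with $3|w_j|^2\ge\|w\|^2$. Then
$$w^*Yw=w^*Y^jw+\mu_j(3|w_j|^2-\|w\|^2)\ge0.$$

Conversely, let $Y\succeq0$ and $Z=Y/\operatorname{tr}Y$. If $\tau_j(Z)\ge1/18$, take $\mu_j=0$. Otherwise
$$\|Z-E_j\|_F^2\le2-2Z_{jj}=2\tau_j(Z)<1/9.$$
Take $\mu_j=\frac13\operatorname{tr}Y$. Then $Y^j=(\operatorname{tr}Y)(I/3+Z-E_j)\succ0$ and $\tau_j(Y^j)\ge2\delta/3$. Lemma 3.1 completes the proof. □

Next we decompose large matrices into blocks of order three. The idea is related to factor width [4] and to the decompositions in [13]. Here it is essential that the blocks stay away from zero.

**Lemma 3.3.** *Let $n\ge3$. Let $\mathcal Z\subset\mathbb H^n$ be a compact set of positive semidefinite matrices of corank at most two, and let $\bar Z\in\mathcal Z$ be positive definite. There are $n\times3$ matrices $Q_1,\dots,Q_s$ and $\delta>0$ such that every $Z\in\mathcal Z$ can be written as*
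$$Z=\sum_{l=1}^sQ_lY_lQ_l^*,\qquad Y_l\succeq0,\quad \operatorname{tr}Y_l\ge\delta. \tag{3.3}$$
*For $Z=\bar Z$, all the $Y_l$ can be taken positive definite.*

*Proof.* The set
$$\mathcal Z'=\{Z':Z/2\preceq Z'\preceq Z\text{ for some }Z\in\mathcal Z\}$$
is compact and consists of positive semidefinite matrices of corank at most two. We first decompose its members without the trace condition.

Let $Z_0\in\mathcal Z'$. In a suitable orthonormal basis, its lower right block $D_0$ of order $n-2$ is positive definite. Choose finitely many nonzero $c_l\in\mathbb F^{n-2}$ such that $D_0$ is interior to the cone generated by the matrices $c_lc_l^*$. If $Z'=\begin{pmatrix}A&B\\B^*&D\end{pmatrix}\succeq0$ is near $Z_0$, then $D\succ0$ and $D=\sum_l t_lc_lc_l^*$ with $t_l\ge0$. Hence
$$Z'=\begin{pmatrix}A-BD^{-1}B^*&0\\0&0\end{pmatrix}+\sum_lt_lz_lz_l^*,\qquad z_l=(BD^{-1}c_l;\,c_l).$$
Each term is positive semidefinite, with range in one of the three-dimensional spaces $\mathbb F^2\oplus\mathbb Fc_l$. By compactness, finitely many three-dimensional spaces serve for all of $\mathcal Z'$. Let $Q_1,\dots,Q_s$ be orthonormal bases of these spaces.

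Let $c>0$ be a lower bound for the third smallest eigenvalue on $\mathcal Z$. For $Z\in\mathcal Z$, the eigenvectors with eigenvalue at least $c$ span a space of codimension at most two. This space contains a unit vector $z_l=Q_ly_l$ for each $l$, and $cz_lz_l^*\preceq Z$. Therefore
$$Z-\frac c{2s}\sum_lz_lz_l^*\in\mathcal Z'.$$
Decompose this matrix and add $\frac c{2s}y_ly_l^*$ to the $l$-th block.

Finally, $\bar Z-\varepsilon\sum_lQ_lQ_l^*\in\mathcal Z'$ for small $\varepsilon>0$. Decompose it and add $\varepsilon I$ to every block. Take $\delta=\min\{c/(2s),3\varepsilon\}$. □

Let $P$ be a polyhedron and let $\mathcal A$ be an affine map into $\mathbb H^n$, $n\geq3$. We consider the set
$$S=\{x\in P:\mathcal A(x)\succeq0\}. \tag{3.4}$$

**Theorem 3.4.** *Suppose that the set (3.4) is compact, that $\mathcal A(\bar x)\succ0$ for some $\bar x\in P$, and that $\mathcal A(x)$ has corank at most two for every $x\in S$. Then $S$ has a formulation that satisfies Slater's condition and uses only the cone $\mathcal K^{2d+2}$.*

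*Proof.* Apply Lemma 3.3 to $\mathcal A(S)$. The variables are $u=(x,(Y_l),(\mu_{lj}))$, and $\pi u=x$. Put $Y_l^j=Y_l+\mu_{lj}(I-3E_j)$. Define the polyhedron $\Omega$ by
$$x\in P,\quad \mathcal A(x)=\sum_lQ_lY_lQ_l^*,\quad \operatorname{tr}Y_l\ge\delta,\quad \mu_{lj}\ge0,\quad \tau_j(Y_l^j)\ge\delta/18.$$

Let $h(u)=(-H_j(Y_l^j))_{l,j}$. To define $h$ on the whole space, replace $1/\tau$ by a smooth function that agrees with it for $\tau\ge\delta/36$. Put $g(u,v)=h(\frac{u+v}2)$. Lemma 3.1 gives (A1). Lemmas 3.2 and 3.3 give (A2) and a Slater point above $\bar x$. □

By Proposition 2.2, method (2.1) therefore solves every solvable monotone variational inequality with a continuous operator over these sets. Its only cone projections are onto $\mathcal K^4$ in the real case and $\mathcal K^6$ in the complex case.

## 4 Lower Bounds for Semidefinite Constraints

Fix a formulation of a set $S$, and write $\Omega=\{u:Cu\le e\}$. Append the rows of $Cu-e$ to $h$ as blocks with cone $\mathcal K^1$. We keep the notation $h=(h_1,\dots,h_r)$ and $\mathcal K=\mathcal K^{m_1}\times\dots\times\mathcal K^{m_r}$ for the enlarged data. For $u,u_0\in X$, put
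$$a(u,u_0)=-h(u_0)-Dh(u_0)(u-u_0).$$
This vector lies in $\mathcal K$, because both $-h(u)$ and $h(u)-h(u_0)-Dh(u_0)(u-u_0)$ do.

A *certificate* of a supporting function $\ell$ is a pair $(p,u_0)\in\mathcal K\times X$ such that $\ell(\pi u_0)=0$ and
$$\ell(\pi u)=\langle p,a(u,u_0)\rangle\quad\text{for all }u\in X.$$

**Lemma 4.1.** *Every supporting function $\ell$ has a certificate $(p,u_0)$. If $u_1\in X$ and $\ell(\pi u_1)=0$, then every certificate satisfies*
$$\langle p_i,a_i(u,u_1)\rangle=\langle p_i,a_i(u,u_0)\rangle\qquad(u\in X,\ 1\le i\le r).$$

*Proof.* Choose $u_0\in X$ with $\ell(\pi u_0)=0$. The Lagrangian in (A3) attains its minimum $0$ on $\Omega$ at $u_0$. Adding multipliers for the rows of $\Omega$, we obtain $p\in\mathcal K$ with
$$\langle p,h(u_0)\rangle=0,\qquad \nabla(\ell\circ\pi)+\nabla h(u_0)p=0.$$
Thus $(p,u_0)$ is a certificate.

For the second assertion, fix $i$ and put $\varphi=\langle p_i,h_i\rangle$. Let $T_0$ and $T_1$ be the linearizations of $\varphi$ at $u_0$ and $u_1$. We must show that they agree on $X$.

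The numbers $\langle p_j,a_j(u_1,u_0)\rangle$ are nonnegative and sum to zero. Hence $0=T_0(u_1)\le\varphi(u_1)\le0$. So $u_1$ minimizes the nonnegative function $\varphi-T_0$ on $\Omega$, and the first-order condition gives $T_1\ge T_0$ on $\Omega$. It follows that $T_1(u_0)=\varphi(u_0)$. The same argument with the two points exchanged gives $T_0\ge T_1$. □

By the lemma, the certificates of $\ell$ form a product of two convex sets. They also have closed graph as $\ell$ varies. Let $(p(\ell),u_0(\ell))$ be the certificate of least norm, and let $u(x)$ be the point of least norm in $X\cap\pi^{-1}(x)$. Lemma 2.3 applies to these choices along any continuous family of functions or points.

For $x,x'\in S$, define
$$a_i(x,x')=a_i(u(x),u(x')),\qquad \sigma_i(x,\ell)=\langle p_i(\ell),a_i(u(x),u_0(\ell))\rangle.$$
Then
$$\sigma_i\ge0,\qquad\sum_i\sigma_i(x,\ell)=\ell(x), \tag{4.1}$$
$$\sigma_i(x,\ell)=\langle p_i(\ell),a_i(x,x')\rangle\quad\text{whenever }\ell(x')=0. \tag{4.2}$$

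Suppose that $\ell'$ supports $S$, that $\ell'(x)=\ell'(x')=0$, and that $p_i(\ell')\ne0$. By (4.1), (4.2) and Property 2.1, $a_i(x,x')=tJp_i(\ell')$ for some $t\ge0$. Consequently,
$$\sigma_i(x,\ell)=t\,[p_i(\ell),p_i(\ell')]\quad\text{for every supporting }\ell\text{ with }\ell(x')=0. \tag{4.3}$$

We first show that corank two cannot be exceeded in general. Let $P$ in (3.4) be an affine subspace. Let $x_0\in S$, and let the $k$ columns of $Q$ form a basis of $\ker\mathcal A(x_0)$. The point $x_0$ is *nondegenerate* if $x\mapsto Q^*\mathcal A(x)Q$ maps $P$ onto $\mathbb H^k$; see [5].

We use Fawzi's theorem [6, Theorem 1]: the cone $\mathbb S^3_+$ of real positive semidefinite matrices of order three is not a linear image of a linear slice of a finite product of second-order cones.

**Theorem 4.2.** *Let $P$ be an affine subspace. If the set (3.4) has a nondegenerate point of corank $k\ge3$, then it has no formulation.*

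*Proof.* Regard a real symmetric $3\times3$ matrix $M$ as a corner of a $k\times k$ matrix, and put
$$\ell_M(x)=\operatorname{tr}(MQ^*\mathcal A(x)Q).$$
Then $\ell_M(x_0)=0$, and $\ell_M\ge0$ on $S$ if $M\succeq0$.

Conversely, given $\Delta\succ0$ in $\mathbb H^k$, choose $x\in P$ with $Q^*\mathcal A(x)Q=\Delta$. For small $t>0$, the matrix $\mathcal A(x_0+t(x-x_0))$ is positive definite. So $\ell_M\ge0$ on $S$ implies $\operatorname{tr}(M\Delta)\ge0$ for all $\Delta\succ0$, and hence $M\succeq0$.

Suppose that a formulation exists. The equations
$$\ell_M(\pi u)=\langle p,a(u,u(x_0))\rangle\qquad(u\in X)$$
define a linear subspace of pairs $(M,p)$. On this subspace $M$ is a linear function of $p$, since $p=0$ forces $\pm M\succeq0$. By Lemma 4.1, the matrices obtained from $p\in\mathcal K$ are exactly those of $\mathbb S^3_+$. This contradicts Fawzi's theorem. □

For example, the density matrices of order $n\ge4$ have no formulation, because their rank-one points are nondegenerate. The proof also shows that a nondegenerate point yields a strictly feasible point. Together with Theorem 3.4, this gives a dichotomy.

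**Corollary 4.3.** *Let $P$ be an affine subspace, and let the set (3.4) be nonempty, compact and nondegenerate at every point. If the corank is at most two throughout $S$, then $S$ has a formulation of width $2d+2$. Otherwise it has no formulation.*

We now prove that the width in Theorem 3.4 is optimal.

**Theorem 4.4.** *The least width of a formulation of $\mathcal D$ is $2d+2$.*

*Proof.* Theorem 3.4 gives the upper bound. Suppose that a formulation has $m_i\le2d+1$ for all $i$.

For $\xi\in\mathbb F^2$, let $\ell_\xi(Z)=w^*Zw$ with $w=(\xi;1)$. Let $\mathcal L$ be the manifold of affine $\mathbb F$-lines in $\mathbb F^2$. A line has the form $y+V$, where the *direction* $V$ is a one-dimensional $\mathbb F$-subspace. For $\lambda\in\mathcal L$, let $Z_\lambda\in\mathcal D$ be the orthogonal projector that annihilates all vectors $(y;1)$ with $y\in\lambda$. Then
$$\ell_\xi(Z_\lambda)\le\operatorname{dist}(\xi,\lambda)^2,\qquad \ell_\xi(Z_\lambda)=0\iff\xi\in\lambda. \tag{4.4}$$

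We write $\lambda$ for $Z_\lambda$ and $\xi$ for $\ell_\xi$ in the arguments of $u,p,a,\sigma$. Thus $\sigma_i(\lambda,\xi)=\langle p_i(\xi),a_i(\lambda,\lambda')\rangle$ for every line $\lambda'$ through $\xi$. Taking for $\lambda'$ a line through $\xi$ and $\xi'$, we obtain:
$$\text{if }p_i(\xi)\text{ is a multiple of }p_i(\xi'),\text{ then }\sigma_i(\lambda,\xi)=0\text{ for all }\lambda\ni\xi'. \tag{4.5}$$

Let $R\subseteq\mathcal L$ and $R'\subseteq\mathbb F^2$ be dense $G_\delta$ sets of continuity points of $u$ and of $(p,u_0)$, respectively. Call open sets $G\subseteq\mathcal L$ and $U\subseteq\mathbb F^2$ *linked* if some line of $G$ meets $U$.

**Claim.** *For each $i$, every linked pair $(G,U)$ contains a linked pair $(G',U')$ such that $\sigma_i$ vanishes on a dense subset of $G'\times U'$.*

The claim implies the theorem. Indeed, $\sigma_i$ is continuous at the points of $R\times R'$, so it vanishes on $(G'\cap R)\times(U'\cap R')$. Apply the claim successively for $i=1,\dots,r$. By (4.1) and (4.4), we obtain a line that contains a dense subset of a nonempty open subset of $\mathbb F^2$. This is impossible.

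To prove the claim, we drop the index $i$. Shrink $U$ so that each of its points lies on a line of $G$. If $p$ vanishes on a dense subset of $U$, we are done. Otherwise, shrink $U$ again so that $p\ne0$ on $U$.

Let $\mathcal T$ be the open set of triples $(y,V,V')$ with $y\in U$, $y+V\in G$ and $V\ne V'$. Let $\mathcal T_0\subseteq\mathcal T$ consist of the triples with $y\in R'$ and $y+V,\ y+V'\in R$. The map $(y,V)\mapsto y+V$ is continuous and open, so $\mathcal T_0$ is dense in $\mathcal T$.

*Case 1: $a(y+V,y+V')=0$ throughout $\mathcal T_0$.* Then $\sigma(y+V,\xi)=0$ for all these triples and all $\xi\in y+V'$. Let $G'$ consist of the lines of $G$ that meet $U$. Every pair $(\lambda,\xi)\in G'\times U$ with $\xi\notin\lambda$ satisfies $\lambda=y+V$ and $\xi\in y+V'$ for some triple in $\mathcal T$. Approximating this triple from $\mathcal T_0$ shows that $\sigma$ vanishes on a dense subset of $G'\times U$.

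*Case 2: $a(y_0+V_0,y_0+V_0')\ne0$ for some triple in $\mathcal T_0$.* By continuity at this triple, there are an open ball $U_0\subseteq U$ about $y_0$, disjoint open neighborhoods $\mathcal V,\mathcal V'$ of $V_0,V_0'$, and $\theta>0$ with the following property. For $y\in U_0$, $V\in\mathcal V$ and $V'\in\mathcal V'$, the first coordinates of $p(y)$ and $a(y+V,y+V')$ are at least $\theta$.

These two vectors are orthogonal. By Property 2.1, they are positive multiples of $(1;\nu(y))$ and $(1;-\nu(y))$, where $\nu(y)$ lies in the unit sphere $S^{m_i-2}$. If $\xi,y\in U_0$, $\xi-y\in V'\in\mathcal V'$ and $V\in\mathcal V$, it follows that
$$\|\xi-y\|^2\ \ge\ \sigma(y+V,\xi)\ \ge\ \theta^2\big(1-\langle\nu(\xi),\nu(y)\rangle\big)=\tfrac12\theta^2\|\nu(\xi)-\nu(y)\|^2. \tag{4.6}$$

Two distinct directions in $\mathcal V'$ span $\mathbb F^2$. Hence (4.6) shows that $\nu$ is Lipschitz near $y_0$. Since $m_i-2<2d$, invariance of domain gives points $\xi\ne\xi'$, arbitrarily close to $y_0$, with $\nu(\xi)=\nu(\xi')$.

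Let $O$ be the set of $y\in U_0$ that lie off the line through $\xi$ and $\xi'$ and satisfy
$$\mathbb F(y-\xi')\in\mathcal V,\qquad\mathbb F(y-\xi)\in\mathcal V'.$$
This set is open, and it is nonempty when $\xi,\xi'$ are close enough to $y_0$. To see this, fix in advance two directions in each of $\mathcal V$ and $\mathcal V'$. From each pair choose a direction, $V$ or $V'$, that does not contain $\xi-\xi'$. The lines $\xi'+V$ and $\xi+V'$ meet at distance at most a fixed multiple of $\|\xi-\xi'\|$ from $\xi$, and their intersection lies in $O$.

For $y\in O$, (4.5) gives $\sigma(y+\mathbb F(y-\xi'),\xi)=0$. Then (4.6) gives $\nu(y)=\nu(\xi)$. So $\nu$ is constant on $O$. By (4.5) again, $\sigma(\lambda,y)=0$ for every $y\in O$ and every line $\lambda$ that meets $O$. Take $U'=O$, and let $G'$ consist of the lines of $G$ that meet $O$. This proves the claim. □

**Remark 4.5.** Theorem 4.4 does not use Fawzi's theorem, and it implies that theorem. An affine second-order cone representation of $\mathbb S^3_+$ would give one of the real set $\mathcal D$ using only $\mathcal K^3$. Replace each cone by the smallest face that contains its feasible values, and move the polyhedral faces into $\Omega$. The remaining cones satisfy Slater's condition, so we would obtain a formulation of width at most three.

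## 5 Examples with a Single Cone

The couplings in this section are biaffine, that is, affine in each argument.

**Example 5.1.** Identify $\mathbb H^3$ with $\mathbb R^{3d+3}$ by
$$L(M)=\Big(\operatorname{tr}M;\ \sqrt6\,\big(M-\tfrac13(\operatorname{tr}M)I\big)\Big),$$
using the Frobenius norm on traceless matrices. Then $L(M)\in\mathcal K^{3d+3}$ if and only if $\operatorname{tr}M\ge0$ and $(\operatorname{tr}M)^2\ge2\operatorname{tr}M^2$. Let $\Omega=\{Z\in\mathbb H^3:\operatorname{tr}Z=1\}$, let $\pi$ be the identity, and put
$$g(Y,Z)=L\Big(\frac{YZ+ZY}2-\frac{Y+Z}2\Big). \tag{5.1}$$

**Theorem 5.2.** *The coupling (5.1) gives a formulation of $\mathcal D$. Every formulation of $\mathcal D$ with an affine subspace $\Omega$ and a single cone $\mathcal K^m$ has $m\ge3d+3$.*

*Proof.* For $Y,Z\in\Omega$ and $\Delta=Z-Y$, we have
$$h(Z)-h(Y)-Dh(Y)\Delta=L(\Delta^2).$$
A traceless Hermitian matrix of order three satisfies $(\operatorname{tr}\Delta^2)^2=2\operatorname{tr}\Delta^4$. Hence $L(\Delta^2)\in\mathcal K^{3d+3}$, which proves (A1).

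Let $e_2,e_3$ be the second and third elementary symmetric functions of the eigenvalues of $Z\in\Omega$. For $M=Z-Z^2$, expansion gives
$$\operatorname{tr}M=2e_2,\qquad(\operatorname{tr}M)^2-2\operatorname{tr}M^2=4e_3.$$
So $Z$ is feasible exactly when $e_2,e_3\ge0$. Since the characteristic polynomial is $t^3-t^2+e_2t-e_3$, this means $Z\succeq0$. The matrix $I/3$ is a Slater point.

For the lower bound, note that the appended rows of an affine $\Omega$ contribute nothing to (4.1). For $w\in\mathbb F^3\setminus\{0\}$, let $p(w)\in\mathcal K^m$ be the multiplier of $\ell_w(Z)=w^*Zw$. It is nonzero. Put $p(0)=0$.

Fix a plane $E=v^\perp$, where $\|v\|=1$. Given $0\ne w'\in E$, choose a unit vector $v'\in E$ orthogonal to $w'$. Applying (4.3) with $x'=vv^*$ and $x=v'v'^*$ gives
$$|v'^*w|^2=t\,[p(w),p(w')]\qquad(w\in E),$$
and necessarily $t>0$. Thus $w\mapsto[p(w),p(w')]$ is a nonnegative Hermitian form on $E$ that vanishes exactly on $\mathbb Fw'$.

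The span of $p(E)$ therefore contains a vector of positive square for $[\cdot,\cdot]$. Hence this form is nondegenerate on the span. Consequently, every coordinate of $p|_E$ is a linear combination of the functions $[p(\cdot),p(w')]$, and is a Hermitian form.

Any two vectors lie in a plane, so $p$ satisfies the parallelogram law on $\mathbb F^3$. Polarization now gives a real linear map $\Lambda:\mathbb H^3\to\mathbb R^m$ with $p(w)=\Lambda(ww^*)$.

Suppose that $\Lambda Z=0$, and write $Z=\sum_{j=1}^3z_jw_jw_j^*$ with orthonormal $w_j$. The matrix $([p(w_j),p(w_l)])$ has zero diagonal and positive off-diagonal entries, so its determinant is positive. Hence the vectors $p(w_j)$ are independent, and $Z=0$. Thus $\Lambda$ is injective, and $m\ge\dim\mathbb H^3=3d+3$. □

**Example 5.3.** Let $m\ge3$ and $n=2^{m-2}$. Choose real symmetric $n\times n$ matrices $P_1,\dots,P_{m-1}$ with
$$P_jP_l+P_lP_j=2\delta_{jl}I.$$
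Such a family is a Clifford system [7]. One is obtained from the $1\times1$ matrix $(1)$ by repeatedly replacing $\{P_j\}$ with the matrices $\begin{pmatrix}0&P_j\\P_j&0\end{pmatrix}$ and $\begin{pmatrix}I&0\\0&-I\end{pmatrix}$. Put
$$B(z,z')=(z^\top z';\ z^\top P_1z',\dots,z^\top P_{m-1}z').$$
On $\Omega=\mathbb R^n\times\mathbb R^m$, consider the symmetric coupling
$$g\big((z,w),(z',w')\big)=B(z,z')-\tfrac12(w+w'). \tag{5.2}$$
Its feasible set is $S_m=\{(z,w):w-B(z,z)\in\mathcal K^m\}$.

**Theorem 5.4.** *For every $m\ge3$, the coupling (5.2) gives a formulation of $S_m$ of width $m$, and $S_m$ has no formulation of smaller width.*

*Proof.* For a unit vector $\omega\in\mathbb R^{m-1}$, the matrix $P_\omega=\sum_j\omega_jP_j$ is a symmetric involution. It has trace zero, because it anticommutes with an invertible matrix. Therefore
$$q_\omega(z)=\langle(1;\omega),B(z,z)\rangle=z^\top(I+P_\omega)z$$
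is nonnegative, and its kernel $V_\omega$ has dimension $n/2$. This proves (A1). Slater's condition is immediate.

Since $P_\omega P_{\omega'}+P_{\omega'}P_\omega=2\langle\omega,\omega'\rangle I$, we have
$$q_\omega(z)=(1-\langle\omega,\omega'\rangle)\|z\|^2\qquad(z\in V_{\omega'}). \tag{5.3}$$
In particular, $V_\omega$ and $V_{\omega'}$ are complementary when $\omega\ne\omega'$.

For $y\in\mathbb R^n$, define the point $x_y=(y,B(y,y))$ and the affine function
$$\ell_{\omega,y}(z,w)=\langle(1;\omega),w-B(z,z)\rangle+q_\omega(z-y).$$
This function supports $S_m$, depends on $y$ only modulo $V_\omega$, and satisfies $\ell_{\omega,y}(x_z)=q_\omega(z-y)$.

Take any formulation of $S_m$, with $r$ blocks in the notation of Section 4. Choose a set $W$ of $r(m-1)+1$ unit vectors such that any $m$ of the vectors $(1;\omega)$ are independent. Write $p_i(\omega,y)=p_i(\ell_{\omega,y})$.

Let $R_\omega$ be the set of continuity points of $y\mapsto(p,u_0)(\ell_{\omega,y})$. It is a dense $G_\delta$ set, invariant under $V_\omega$. Put $R=\bigcap_{\omega\in W}R_\omega$. Consider the finitely many functions
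$$y\mapsto\|p_i(\omega,y)\|,\qquad y\mapsto[p_i(\omega,y),p_i(\omega',y)]\qquad(\omega,\omega'\in W).$$
By successive shrinking, we find a nonempty open set $U$ on which each of them is either nowhere zero or zero on a dense subset. In the second case it vanishes on $U\cap R$.

Fix $y_*\in U\cap R$ and put $x_*=x_{y_*}$. For $\omega'\in W$, the set
$$\Sigma_{\omega'}=\{z\in V_{\omega'}\setminus\{0\}:y_*+z\in R\}$$
is dense in $V_{\omega'}$. This follows from the invariance of the sets $R_\omega$, the complementarity of the subspaces, and Baire's theorem. Define
$$\rho_i(\omega)=\limsup_{\substack{z\to0,\ z\notin V_\omega\\ y_*+z\in R_\omega}}\frac{\sigma_i(x_*,\ell_{\omega,y_*+z})}{q_\omega(z)}\in[0,1].$$
The quotient is invariant under $V_\omega$ and continuous at the admitted points. Hence the same upper limit is obtained along $\Sigma_{\omega'}$ for any $\omega'\ne\omega$.

By (4.1), $\sum_i\rho_i(\omega)\ge1$. So there are a block $i$ and a set $W'\subseteq W$ of $m$ elements on which $\rho_i>0$. We drop the index $i$ from $\rho,\sigma,p$. For $\omega\in W'$, the vector $p(\omega,\cdot)$ is nonzero somewhere on $U\cap R$, and therefore everywhere on $U$.

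Fix $\omega'\in W'$. Let $z\in\Sigma_{\omega'}$ be small, and put $y=y_*+z$. The function $\ell_{\omega',y}$ vanishes at both $x_*$ and $x_y$. By (4.3), there is $t(z)\ge0$ such that
$$\sigma(x_*,\ell_{\omega,y})=t(z)\,[p(\omega,y),p(\omega',y)]\qquad(\omega\in W'). \tag{5.4}$$

For $\omega\ne\omega'$, the left side is positive for some such $z$. The bracket is therefore nowhere zero on $U$, and it is continuous at $y_*$. Divide (5.4) by $\|z\|^2$, take upper limits and use (5.3). We obtain
$$\rho(\omega)\,(1-\langle\omega,\omega'\rangle)=\kappa(\omega')\,[p(\omega,y_*),p(\omega',y_*)], \tag{5.5}$$
where $\kappa(\omega')=\limsup t(z)/\|z\|^2$ is finite and positive.

Equation (5.5) also holds for $\omega=\omega'$. Indeed, (5.4) at a point with $t(z)>0$ gives $[p(\omega',y),p(\omega',y)]=0$, so this function vanishes on $U\cap R$.

Now regard both sides of (5.5) as $m\times m$ matrices indexed by $W'$. The matrix $(1-\langle\omega,\omega'\rangle)$ is the Gram matrix of a basis of $\mathbb R^m$ for the nondegenerate form $[\cdot,\cdot]$. Thus the left side has rank $m$. The right side has rank at most $m_i$. Hence $m_i\ge m$. □

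## 6 Conclusions

By exact reformulation, the augmented Lagrange method of [14] reaches every compact, strictly feasible linear matrix inequality of corank at most two. Cones of dimension 4 suffice for real matrices and cones of dimension 6 for complex matrices, and both numbers are optimal in the worst case. Among compact inequalities that are nondegenerate everywhere, corank two is the exact limit. For general symmetric couplings no fixed cone dimension suffices, even when the original coupling is biaffine.

These lower bounds concern formulations in the sense of Definition 2.1. They do not cover approximate formulations or reformulations that place the constraints in the operator $F$. The number of cones in Theorem 3.4 comes from a compactness argument, and we have not estimated it.
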